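# One Sequential Experiment Nearly Matches Every Anonymous Design: Treatment Choice with Two Treatments and a Binary Outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

A planner who will treat a heterogeneous population must choose both an experiment and a rule for using its results. This paper studies that joint choice with two treatments, a binary outcome, and a known covariate distribution. The planner may recruit up to $N$ subjects one at a time from any covariate cells, observing each outcome before proceeding. The cells are divided into $H$ classes, each consisting of equally probable cells. A procedure is *anonymous* if it makes no use of cell names within a class.

I construct one procedure whose expected welfare, in every state of nature, is within $C(H/N)^{1/4}\log^3N$ of that of the best anonymous procedure for that state. The bound does not depend on the number of cells. Up to the same error, the procedure is minimax-regret and maximin on every state space, and Bayes for every prior, that is symmetric within classes. For $H\ge2$, the rate is optimal in the worst case over covariate distributions, apart from the logarithm. No design with a bounded number of waves has a uniformly vanishing error.

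## 1. Introduction

Manski (2003) proposed that an experiment be judged by the welfare of the treatment choices it leads to. Following Wald (1950), he described a planner who picks a sampling process and a statistical treatment rule together. He identified two obstacles. The optimization is hard, so he confined his analysis of covariates to conditional empirical success rules and to simple or stratified random sampling. The problem also has no agreed objective, because Bayesian, maximin, and minimax-regret planners may prefer different undominated procedures.

Both obstacles matter most when covariate cells are numerous relative to the sample. Think of an agency choosing between two programs separately for each of thousands of sites. If sites respond alike, it should pool their data. If a few sites have large effects, it should screen widely and follow up selectively. If only one program varies across sites, it should put nearly all subjects in that program. The best design appears to require the knowledge that the experiment is meant to supply.

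This paper shows that, with two treatments and a binary outcome, a sequential experiment can acquire that knowledge at a vanishing cost. Give a rival planner the true list of response probabilities in each class of equally probable cells, withholding only which cell has which entry. Let the rival use any sequential design with $N$ subjects and any treatment rule. One procedure, given no list and no extra subjects, nearly matches the rival in every state of nature.

Section 2 states the result and relates it to earlier work. Section 3 studies sequential trials in a single cell. Section 4 shows that the rival can do little better than run a separate trial in each cell, charging a common price per subject. Section 5 shows how to learn the trials and the price from a small pilot. Section 6 gives the lower bounds.

## 2. The Planner's Problem, with Choice of Design

### 2.1. The Setting

The covariate space $X$ has $K$ elements, called cells. Cell $\xi$ has known probability $p_\xi>0$. Its response is $\theta_\xi=(\mu_0(\xi),\mu_1(\xi))\in[0,1]^2$, where $\mu_t(\xi)$ is the success probability under treatment $t$. A state of nature is a vector $\boldsymbol\theta=(\theta_\xi,\ \xi\in X)$.

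A *procedure* $\delta$ combines a design with a treatment rule. At each step it may draw a new subject from any cell, assign either treatment, and observe the outcome. It may use all past observations and may randomize. After at most $N$ draws it selects a treatment $t_\xi$ for every cell. Fractional allocations are covered by randomization, and simple and stratified random sampling are special cases.

Let $\ell_t(\theta)=\max(\mu_0,\mu_1)-\mu_t$. Expected welfare and regret are

$$W(\delta,\boldsymbol\theta)=\sum_\xi p_\xi E[\mu_{t_\xi}(\xi)],\qquad R(\delta,\boldsymbol\theta)=\sum_\xi p_\xi E[\ell_{t_\xi}(\theta_\xi)].$$

### 2.2. Anonymous Procedures

Fix a partition of $X$ into $H$ *classes*. Class $h$ has $K_h$ cells, each of probability $p_h$. Classes may also record any other feature that the planner thinks relevant, such as region. A *relabeling* permutes cells within classes, and a procedure is *anonymous* if it commutes with relabelings.

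Anonymity places no restriction on the state of nature. An anonymous procedure may pool, shrink, cluster, or pretest, and may let results in one cell govern sampling in another.

Let $\bar R(\delta,\boldsymbol\theta)$ be the average regret of $\delta$ over all relabelings of $\boldsymbol\theta$. Define

$$(1)\qquad R^\circ(\boldsymbol\theta)=\inf_\delta\bar R(\delta,\boldsymbol\theta),\qquad D(\delta)=\sup_{\boldsymbol\theta}\,[R(\delta,\boldsymbol\theta)-R^\circ(\boldsymbol\theta)].$$

An anonymous procedure has $R=\bar R$, and any procedure becomes anonymous if it first shuffles the labels. Thus $R^\circ(\boldsymbol\theta)$ is the least regret of an anonymous procedure tailored to the true state. I call $D(\delta)$ the *shortfall* of $\delta$.

### 2.3. The Main Result

Throughout, $C$ and $c$ are positive absolute constants whose values may change from line to line.

**Theorem:** In the setting above, the following hold.

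(a) For every $N\ge3$ and every covariate distribution partitioned into $H$ classes, there is a procedure $\delta^*$ with
$$D(\delta^*)\le C(H/N)^{1/4}\log^3N.$$

(b) If $H\ge2$ and $N\ge CH$, there is a covariate distribution with $H$ classes for which every procedure has $D(\delta)\ge c(H/N)^{1/4}$.

(c) Fix $B\ge1$. There is a sequence of uniform covariate distributions, with $H=1$, for which every procedure that samples in at most $B$ waves has $D(\delta)\ge4^{-B-3}-o(1)$ as $N\to\infty$. □

Part (a) nearly removes the disagreement among symmetric decision criteria.

**Corollary:** (i) The procedure $\delta^*$ is within $C(H/N)^{1/4}\log^3N$ of the minimax-regret and maximin values on every state space closed under relabeling. It is equally close to the Bayes value of every prior invariant under relabeling. These values are taken over all procedures, anonymous or not.

(ii) Let the cell probabilities be arbitrary, and divide the cells into $H_0$ groups. One procedure has the same three properties for all state spaces and priors that are invariant under permutation of responses within groups, with error $C[H_0\log(KN)/N]^{1/5}\log^3N$. □

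*Proof:* Optimal welfare is unchanged by relabeling. Hence $W(\delta^*,\boldsymbol\theta)$ is at least the average welfare of any $\delta$ over the relabelings of $\boldsymbol\theta$, less $D(\delta^*)$. Taking worst cases or prior expectations, in this inequality or its regret form, gives (i).

For (ii), let $u=[H_0\log(KN)/N]^{1/5}$, which we may suppose is at most one. Round each $p_\xi$ up to a number $(u/K)(1+u)^i$ with integer $i\ge0$, and renormalize. The welfare and regret of every procedure change by at most $4u$. Groups and rounded probabilities define at most $CH_0\log(KN)/u=CNu^4$ classes. Apply (i). Q. E. D.

If $K\le\sqrt{HN}$, equal allocation and the empirical success rule already have regret $O((H/N)^{1/4})$. The content of the theorem lies in richer covariate spaces. When $K$ is proportional to $N$, for example, the maximum regret of every procedure stays bounded away from zero. Yet, for fixed $H$, the shortfall of $\delta^*$ vanishes.

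### 2.4. Discussion

*Treatment choice.* Stoye (2009) showed that treating cells separately attains minimax regret when response is unrestricted across cells. Stoye (2012) and Ishihara and Kurisu (2022) study specified bounds on heterogeneity. Kitagawa and Tetenov (2018) instead compete with a specified class of allocations. The corollary concerns design and rule together, and its procedure need not be told which symmetric restriction holds.

*Competing with invariant rules.* The benchmark in (1) descends from Robbins (1951) and Hannan and Robbins (1955). For a given sampling process, versions of it have been attained in classification (Acharya et al., 2013) and distribution estimation (Valiant and Valiant, 2016; Han et al., 2025). Greenshtein and Ritov (2009) and Liang and Han (2025) compare invariant rules with rules that treat coordinates separately. Chen et al. (2025) maximize compound welfare over a chosen class of selection rules. In these works, the rival does not choose what data to collect.

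*Sequential design.* Optimal sequential tests under a known prior go back to Wald and to Arrow, Blackwell, and Girshick (1949). Decoupling projects through a price is the device of Whittle (1988). Learning a sequential test from other instances of a problem is studied by Karunamuni (1988). Azevedo et al. (2020) and You (2026) use estimated priors to design experiments. Tao et al. (2019) obtain statewise guarantees for a related thresholding problem, up to constant factors in the budget.

I borrow the pricing and empirical Bayes ideas. To my knowledge, what is new is a statewise comparison with all anonymous sequential designs, at the same hard budget, with a rate that is uniform in the number of cells and optimal up to logarithms.

## 3. Sequential Trials in a Single Cell

Write
$$L=\log N,\qquad \Delta=(H/N)^{1/4},\qquad \varepsilon=\Delta L^3.$$
Regret never exceeds one. In proving part (a), I may therefore assume that $\varepsilon$ is below a small absolute constant, which also makes $N$ large.

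A *plan* is a procedure for one cell with a bounded number of draws. If it makes $m$ draws and chooses $t$, its loss at price $\gamma$ is
$$F=\ell_t(\theta)+\gamma m.$$
For a distribution $G$ on $[0,1]^2$, let $V(G,\gamma)$ be the infimum of $E[F]$ over plans when $\theta\sim G$. Prices will lie in $[\varepsilon^3,1]$, and $\sigma$ always denotes $\gamma^{1/3}$.

It is convenient to measure probabilities by the angle $\alpha(\mu)=\arcsin\sqrt\mu$. Put $g(\theta)=|\alpha(\mu_1)-\alpha(\mu_0)|$, so that $\ell_t\le g\le\pi/2$. The mean $\hat\mu$ of $a$ Bernoulli draws satisfies

$$(2)\qquad \Pr(|\alpha(\hat\mu)-\alpha(\mu)|\ge y)\le2e^{-ay^2}.$$

This follows from Chernoff's bound, because Bernoulli laws at angular distance $y$ have Kullback–Leibler divergence at least $-2\log\cos y\ge y^2$. It also holds for sampling without replacement, which cannot increase the moment generating function (Hoeffding, 1963, Theorem 4).

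The *basic plan* draws $\lceil\sigma^{-2}\rceil$ subjects per treatment and chooses the empirical winner. A *screen of width* $b\le2$ draws $a=\lceil48L/b^2\rceil$ subjects per treatment. It stops and chooses the empirical winner if the estimated angles differ by more than $b/2$.

By (2), both angular errors of a screen are below $b/4$ with probability at least $1-4N^{-3}$. On that event the screen never chooses wrongly, and it stops whenever $g>b$. Its sampling cost is at most $CL\gamma/b^2$.

**Lemma:** Let $V=V(G,\gamma)$.

(i) The basic plan has $E[F\mid\theta]\le5\sigma$ for every $\theta$.

(ii) Some plan with at most $44L\sigma^{-2}$ draws has $E[F]\le V+2N^{-2}$.

(iii) For every $\beta>0$, every plan with $F\le3N$ satisfies
$$E[(1-g^2/\beta^2)_+F]\ge V-CL^2\gamma/\beta^2.\quad\square$$

*Proof:* (i) The treatment loss is at most the error in the estimated treatment effect, whose mean absolute value is at most $\sigma$. Sampling costs at most $4\sigma$.

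(ii) Choose a horizon so long that the backward-induction plan is within $N^{-2}$ of $V$. After any history, its expected number of further draws is at most $5\sigma^{-2}$. Indeed, either the horizon allows a switch to the basic plan, or fewer than $4\sigma^{-2}$ draws remain. Repeated use of Markov's inequality gives $\Pr(m>j\lceil10\sigma^{-2}\rceil)\le2^{-j}$. Truncate at $j=\lceil3L\rceil$.

(iii) Precede the plan with a screen of width $b$, and run it on fresh subjects if the screen does not stop. The combined plan has expected loss at least $V$. Hence, for $b\le2$,
$$V-E[F\,1\{g\le b\}]\le CL\gamma/b^2+12N^{-2}\le CL\gamma/b^2.$$
The left side is also at most $5\sigma$, and it is nonpositive for $b>2$. Integrate against the density $2b/\beta^2$ on $[0,\beta]$, using the bound $5\sigma$ for $b\le\sigma$. The result is at most $C\beta^{-2}[\gamma+L\gamma\log(2/\sigma)]$. Q. E. D.

## 4. A Bound on What Anonymous Procedures Can Achieve

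Let $G_h$ be the empirical distribution of the true responses in class $h$. Given a price $\lambda$ per subject, let $\gamma_h$ be the point of $[\varepsilon^3,1]$ nearest to $\lambda/p_h$. Define
$$J(\lambda)=\sum_h p_hK_hV(G_h,\gamma_h).$$

If responses were drawn independently from $G_h$, one cell would reveal nothing about another. The rival knows the exact list, however, and can reason by elimination. The rival may also sample some cells very deeply for this purpose. The next result shows that these possibilities are worth little.

**Proposition 1:** Suppose all response probabilities lie in $[N^{-3},1-N^{-3}]$. For every $\lambda\ge N^{-2}$,

$$(3)\qquad R^\circ(\boldsymbol\theta)\ge J(\lambda)-\lambda N-C\varepsilon(1+\lambda N).\quad\square$$

*Proof:* Fix a procedure and relabel the state uniformly at random. Consider one class, with $k$ cells, distribution $G$, and price $\gamma$. I show that

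$$(4)\qquad E\sum_\xi F_\xi\ge k[V(G,\gamma)-C\varepsilon]-C\gamma\Delta^{-3}\log(k+1).$$

Put $\eta=\Delta/\sigma\le L^{-3}$ and $s=\Delta/\sigma^2$. Note that $s\eta\gamma=\Delta^2$.

*Step 1: Partition the responses.* Give $\theta$ the level $r\in\{1,2,4,\ldots\}$ for which $r\le1+g(\theta)/\sigma<2r$. Divide the points of level $r$ into boxes, using a grid of side $r\Delta$ in the two angles. There are at most $C/(r\Delta)$ intervals for the first angle. Each leaves at most $C\sigma/\Delta$ intervals for the second. Summing over levels, the number of boxes is $A\le C\sigma/\Delta^2$.

Let $\theta$ and $\theta'$ share a box. The likelihood ratio for one draw is at most $N^3$. The inequality
$$z\log z-z+1\le C(1+\log_+z)(\sqrt z-1)^2$$
therefore bounds the divergence for that draw by $C_1Lr^2\Delta^2$. Take $C_1\ge2\pi$ and define
$$w=1-C_1L\eta r^2.$$
This weight is constant on each box, and the divergence per draw is at most $s(1-w)\gamma$.

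The treatment losses satisfy

$$(5)\qquad \ell_t(\theta)\ge(1-2\pi\eta)\ell_t(\theta')-2\pi\Delta.$$

To verify this, suppose $\ell_t(\theta')>0$, write $g'=g(\theta')$, and use
$$\mu_1-\mu_0=\sin(\alpha(\mu_1)-\alpha(\mu_0))\,\sin(\alpha(\mu_1)+\alpha(\mu_0)).$$
At $\theta'$, both factors have absolute value at least $2g'/\pi$. Each changes by at most $2r\Delta$ within the box. Thus $\ell_t(\theta)\ge\ell_t(\theta')(1-2\pi r\Delta/g')$. Now (5) follows from $r\Delta\le\Delta+\eta g'$ and $\ell_t(\theta')\le g'$.

*Step 2: Compare with independent cells.* Call a cell *active* if its weight $w$ is nonnegative. Condition on the positions and responses of the inactive cells, and on the arrangement of all other classes. Let $k'$ be the number of active cells and $G'$ their empirical distribution. If $k'=0$, inequality (7) below is trivial, so suppose $k'>0$. Sums in Steps 2 and 3 run over active cells.

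For each active cell, independently draw an auxiliary response $\theta'_\xi$ from $G'$ conditioned on the box containing $\theta_\xi$. Let $\mathbb P$ be the joint law of these auxiliary responses and the actual experiment. Under a second law $\mathbb Q$, let the $\theta'_\xi$ be independent draws from $G'$, and let them generate the outcomes in the active cells.

An independent sample of size $k'$ from an empirical distribution on at most $A$ points, with masses in multiples of $1/k'$, reproduces that distribution with probability at least $(k'+1)^{-A}$ (Cover and Thomas, 2006, Section 11.1). Under $\mathbb P$, the auxiliary responses have their $\mathbb Q$ law conditioned on this event for the boxes. Convexity and the chain rule for divergence give
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le A\log(k+1)+sE_{\mathbb P}\sum_\xi(1-w_\xi)\gamma m_\xi.$$

Write $F'_\xi=\ell_{t_\xi}(\theta'_\xi)+\gamma m_\xi$. By (5),
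$$F_\xi\ge w_\xi F'_\xi+(1-w_\xi)\gamma m_\xi-2\pi\Delta.$$
Part of the sampling cost thus pays for the divergence that sampling creates. The entropy inequality $sE_{\mathbb P}Z+\mathrm{KL}(\mathbb P\|\mathbb Q)\ge-\log E_{\mathbb Q}e^{-sZ}$ now yields

$$(6)\qquad E_{\mathbb P}\sum_\xi F_\xi\ge-\frac1s\log E_{\mathbb Q}e^{-s\sum_\xi w_\xi F'_\xi}-\frac As\log(k+1)-2\pi\Delta k.$$

*Step 3: Separate the cells.* For a history in one cell, let $Y$ be the largest conditional expectation of $e^{-swF'}$ over continuations with at most $N$ draws in all. Here $F'$ includes the cost of past draws.

Under $\mathbb Q$, responses remain independent given the data, and each posterior depends only on its own cell's history. A draw changes one factor of $\prod_\xi Y_\xi$ and cannot raise its expectation. This product is therefore a supermartingale. At termination it bounds the conditional expectation of $\prod_\xi e^{-sw_\xi F'_\xi}$. Consequently
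$$E_{\mathbb Q}e^{-s\sum_\xi w_\xi F'_\xi}\le\Big(\sup E_{G'}e^{-swF}\Big)^{k'},$$
with the supremum over plans making at most $N$ draws.

Let $\zeta(z)=(1-e^{-sz})/s$. Use $-\log z\ge1-z$ and, for $0\le w\le1$, the concavity bound $\zeta(wF)\ge w\zeta(F)$. Since $A/s\le C\gamma\Delta^{-3}$, (6) gives

$$(7)\qquad E\sum_\xi F_\xi\ge k\inf E_G[w_+\zeta(F)]-C\gamma\Delta^{-3}\log(k+1)-2\pi\Delta k.$$

Inactive cells only add nonnegative losses to the left side.

*Step 4: Remove $\zeta$ and $w$.* Modify any plan in the infimum as follows. Before each draw, with probability $1-e^{-s\gamma}$, abandon it and run the basic plan. Call the resulting loss $\tilde F$. It is at most $N+5\le3N$.

Suppose the original plan would make $m$ draws and incur treatment loss $\ell$. The draws actually made under that plan have expected cost $\gamma\sum_{j=1}^me^{-s\gamma j}\le\zeta(\gamma m)$. Abandonment has probability $s\zeta(\gamma m)$. The conditional mean of $\tilde F$ is therefore at most
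$$(1+5s\sigma)\zeta(\gamma m)+e^{-s\gamma m}\ell.$$
Now $\ell\le(1+sg)\zeta(\ell)$ and $\zeta(F)=\zeta(\gamma m)+e^{-s\gamma m}\zeta(\ell)$. Also $5s\sigma+sg\le10\eta r$. Hence
$$E[\tilde F\mid\theta]\le(1+10\eta r)E[\zeta(F)\mid\theta].$$

Because $r^2\le2+2g^2/\sigma^2$, there is $u=CL\eta\le1/2$ such that
$$\frac{w_+}{1+10\eta r}\ge(1-u)(1-g^2/\beta^2)_+,\qquad \beta^2=(1-u)\sigma^2/u.$$
Parts (i) and (iii) of the Lemma give
$$E_G[w_+\zeta(F)]\ge V(G,\gamma)-CL^2\sigma u\ge V(G,\gamma)-C\varepsilon.$$
Together with (7), this proves (4).

*Step 5: Sum over classes.* The budget implies
$$\bar R+\lambda N\ge E\sum_{\xi\in X}[p_\xi\ell_{t_\xi}(\theta_\xi)+\lambda m_\xi].$$
Classes with $\lambda/p_h<\varepsilon^3$ contribute at most $5\varepsilon$ to $J(\lambda)$ and may be dropped. In the others, $p_h\gamma_h=\min(p_h,\lambda)$, so each summand is at least $p_hF_\xi$. As $K_h\le1/p_h$,
$$p_h\gamma_h\log(K_h+1)\le\lambda\log(1+1/\lambda)\le3\lambda L.$$
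The last terms of (4) therefore sum to at most $CH\Delta^{-3}\lambda L=C\lambda N\Delta L$. This gives (3). Q. E. D.

## 5. A Procedure That Attains the Bound

### 5.1. The Pilot

The pilot samples a few cells more deeply than the main experiment will. Candidate plans can then be rehearsed on some of a pilot cell's outcomes and scored on others.

For a price $\gamma$, let $n$ be the least power of two that is at least $100L\sigma^{-2}$, and let $b=\sqrt{\gamma/\Delta}\ge\sigma$. Call a plan *eligible* if it makes at most $n$ draws per treatment and, when $b\le2$, begins with a screen of width $b$.

For each class and each possible value of $n$, choose $M=\lceil\Delta^{-3}/n\rceil$ cells uniformly with replacement. For each choice, draw $4n$ new subjects per treatment. There are at most $CL$ values of $n$, all at most $200\Delta^{-2}$. The whole pilot thus uses at most $CHL\Delta^{-3}\le C\varepsilon N$ subjects.

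The data for a given class and $n$ define a *rehearsal*. Pick one of the $M$ pilot records uniformly. For each treatment, draw $2n$ of its $4n$ outcomes without replacement, in random order. Run the plan on the first $n$ outcomes of each treatment. Let $\hat\theta$ be the pair of means of the last $n$, and score the plan by
$$\hat F=\ell_t(\hat\theta)+\gamma m.$$

The *fitted plan* is a deterministic eligible plan that minimizes the expected rehearsal score. Let $\hat m$ be its expected number of draws in rehearsal. Both can be computed by backward induction on the numbers of draws and successes under each treatment, with polynomially many operations in $N$.

**Proposition 2:** There is an absolute constant $C_0$ such that, with probability at least $1-C/N$, the fitted plans for all classes and all $\gamma\in[\varepsilon^3,1]$ satisfy

$$(8)\qquad E[F]\le V(G_h,\gamma)+C\varepsilon,\qquad \gamma\,|\hat m-E[m]|\le C_0\varepsilon.$$

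The expectations refer to fresh subjects from a cell with response drawn from $G_h$. □

*Proof:* Fix a class and $n$. Let $\hat Q$ be the rehearsal law of the two strings of $2n$ outcomes. Its expectation $Q$ is the law of such strings when $\theta\sim G_h$. Under $Q$, the scoring outcomes are independent of the plan's data given $\theta$. Hence

$$(9)\qquad E_Q\hat F=E[F]+d,\qquad 0\le d\le n^{-1/2}\le\sigma,$$

where $d=E\max_t\hat\mu_t-E\max_t\mu_t$ does not depend on the plan.

Let $S=(S_0,S_1)$ be the success totals of the strings. Given $S$, both laws order the outcomes uniformly. It is thus enough to compare their distributions of $S$.

*Step 1: Accuracy of $\hat Q$.* Let $\mathbf B$ denote the binomial probability function. An urn with $i$ successes among $4n$ yields $j$ successes in $2n$ draws with probability
$$\frac{\mathbf B(j;2n,q)\,\mathbf B(i-j;2n,q)}{\mathbf B(i;4n,q)},\qquad q=\frac i{4n}.$$
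By Stirling's formula, the second factor of the numerator is at most a constant times the denominator. The probability is therefore at most
$$\omega(j)=C[1+\min(j,2n-j)]^{-1/2}.$$

Put $\Omega(S)=\omega(S_0)\omega(S_1)$. Then $\hat Q(S)$ averages $M$ independent variables in $[0,\Omega(S)]$ with mean $Q(S)$. Apply Bernstein's inequality and a union bound over the at most $CN^2L$ combinations of class, $n$, and $S$. With probability at least $1-C/N$, all of them satisfy

$$(10)\qquad |\hat Q(S)-Q(S)|\le C\sqrt{Q(S)\Omega(S)L/M}+C\,\Omega(S)L/M.$$

The rest of the proof takes place on this event, which does not depend on $\gamma$ or on the plan.

*Step 2: Only near ties matter.* Let $\mathcal S=\{S:g(S/2n)\le b\}$. Consecutive angles $\alpha(j/2n)$ are at least $c\,\omega(j)/\sqrt n$ apart. The sum of $\omega(j)$ over an angular interval of length $y$ is therefore at most $C(1+y\sqrt n)$. It follows that $\sum_{\mathcal S}\Omega(S)\le Cnb$.

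For an eligible plan, let $f(S)$ be either $E[\hat F\mid S]$ or $E[\gamma m\mid S]$. On $\mathcal S$,
$$0\le f\le b+n^{-1/2}+2n\gamma\le CLb.$$

A point outside $\mathcal S$ can exist only if $b\le2$. Given such a point, (2) shows that, except with probability $8N^{-3}$, the screen stops and chooses the treatment that is better under $\hat\theta$. The screen costs at most $CL\Delta$, and $\hat F\le CL$ always. Thus $0\le f\le C\varepsilon$ outside $\mathcal S$.

Apply (10) and the Cauchy–Schwarz inequality on $\mathcal S$, noting that
$$(Lb)(nb)\frac LM\le L^2b^2n^2\Delta^3\le\frac{CL^4\Delta^2}{\sigma}\le\frac{C\varepsilon^2}{\sigma}.$$
Since $\sigma\ge\varepsilon$, the result is

$$(11)\qquad |E_{\hat Q}f-E_Qf|\le C\varepsilon\big(1+\sqrt{E_Qf/\sigma}\big).$$

*Step 3: The fitted plan.* Put the screen, when required, in front of the plan from part (ii) of the Lemma. This gives an eligible plan with $E[F]\le V+C\varepsilon$, where $V=V(G_h,\gamma)\le5\sigma$. By (9) and (11), its rehearsal score is at most $V+d+C\varepsilon\le C\sigma$.

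The fitted plan scores no worse. For that plan, (11) gives $E_Q\hat F\le C\sigma+C\sqrt{\sigma E_Q\hat F}$, and hence $E_Q\hat F\le C\sigma$. The right side of (11) is then at most $C\varepsilon$ for both choices of $f$. Together with (9), this proves (8). Q. E. D.

### 5.2. Setting the Price

For each $\lambda$, consider running the fitted plan for price $\gamma_h$ in every cell of class $h$, for the moment without a cap on the sample. Conditional on the pilot, let $\rho(\lambda)$ be the regret and $N(\lambda)$ the expected sample size. The planner can compute the forecast
$$U(\lambda)=\sum_hK_h\hat m_h+C_0\varepsilon/\lambda.$$

When $\gamma_h=1$, no screen is required and the fitted plan draws nobody, because some immediate choice scores at most $1/2$. In every other class, $\lambda\le p_h\gamma_h$. On the event in Proposition 2, therefore,

$$(12)\qquad \rho(\lambda)+\lambda N(\lambda)\le J(\lambda)+C\varepsilon,\qquad N(\lambda)\le U(\lambda)\le N(\lambda)+2C_0\varepsilon/\lambda.$$

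Let $N'$ equal $N$ less the pilot size and a reserve of $\varepsilon N$. Thus $N'\ge(1-C\varepsilon)N\ge N/2$. The procedure $\delta^*$ is as follows.

1. Run the pilot.
2. With $\lambda_j=j\varepsilon/N$, find the least $j\ge1$ such that $U(\lambda_j)\le N'$.
3. If $j=1$, give every cell the price $\lambda_1$. Otherwise give each cell, independently, the price $\lambda_{j-1}$ with probability $q$ and $\lambda_j$ with probability $1-q$, where $qU(\lambda_{j-1})+(1-q)U(\lambda_j)=N'$.
4. Run each cell's fitted plan on fresh subjects and adopt its choice. If the total sample would exceed $N$, stop and assign treatment 0 everywhere.

*Proof of part (a) of the Theorem:* Moving all response probabilities into $[N^{-3},1-N^{-3}]$ changes the regret of every procedure by at most $3N^{-2}$. So I may assume that Proposition 1 applies. Failure of the event in Proposition 2 adds at most $C/N$ to regret, so condition on that event.

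Since $J\le1/2$, (12) gives $U(\lambda)\le1/\lambda$. The selected price therefore satisfies $\lambda_j\le3/N$. Combining (3) and (12), every grid price $\lambda\le\lambda_j$ satisfies

$$(13)\qquad \rho(\lambda)\le R^\circ(\boldsymbol\theta)+\lambda[N-U(\lambda)]+C\varepsilon.$$

If $j=1$, the middle term is at most $\varepsilon$. Otherwise, its average over the two selected prices is
$$\lambda_j(N-N')+\frac{\varepsilon}{N}\,q\,[U(\lambda_{j-1})-N]\le C\varepsilon,$$
because $qU(\lambda_{j-1})\le N'$. Without the cap, regret is thus at most $R^\circ(\boldsymbol\theta)+C\varepsilon$.

The cells' sample sizes are independent. Each is at most $400L\varepsilon^{-2}$, and their total has mean at most $N'$. By Bernstein's inequality, the probability of exceeding $N'+\varepsilon N$ is at most $\exp(-c\varepsilon^4N/L)\le C/N$. The cap adds at most this amount to regret. Q. E. D.

## 6. Limits to Improvement

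### 6.1. The Rate

The construction uses many small cells to give subjects an opportunity cost. It also uses a few large cells, which the rival can recognize from their response to treatment 0.

*Proof of part (b) of the Theorem:* Let one class have $2N$ small cells, each of probability $1/(4N)$. Let each other class have $k=\lfloor c_0(N/H)^{1/4}\rfloor$ large cells, each of probability $p=1/[2(H-1)k]$. Put $\lambda=1/(16N)$ and $d=(\lambda/p)^{1/3}$.

Since $(kd)^3=(H-1)k^4/(8N)$, a small enough constant $c_0$ ensures that $kd\le1/250$ and $64(H-1)k^3\le N$. For $N\ge CH$, we also have $k\ge1$ and $d\ge c(H/N)^{1/4}$.

Draw the state as follows. Each small cell has $\mu_0=1/2$ and $\mu_1\in\{0,1\}$. The $i$th large cell of a class has $\mu_0=1/4+i/(2k)$ and $\mu_1=\mu_0\pm d$. All binary choices are independent and fair.

Consider any procedure. An unsampled small cell contributes $\lambda$ to average regret, and at least $N+\sum_{\text{large}}m_\xi$ small cells are unsampled. Average regret is therefore at least

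$$(14)\qquad \frac1{16}+\sum_{\text{large}}E[p\,\ell_{t_\xi}(\theta_\xi)+\lambda m_\xi].$$

Fix a large cell and condition on all other responses. One draw from it contributes at most $40d^2$ to the divergence between its two signs. If its expected sample size under the positive sign is at most $1/(80d^2)$, Pinsker's inequality makes the average error probability at least $1/4$. Otherwise its average sampling cost is at least $\lambda/(160d^2)=pd/160$. In either case it contributes at least $pd/160$ to (14).

An anonymous rival draws $64k^2$ subjects under treatment 0 from each large cell. The rival guesses $i$ from the nearest value of $\mu_0$ and uses the treatment that is best for that entry of the class list. By Hoeffding's inequality, the guess is wrong with probability at most $2e^{-8}<1/640$. The sampling cost is $64k^2\lambda\le pd/640$.

The rival assigns the remaining subjects to treatment 1 in distinct, randomly chosen small cells, which reveals their responses. Unsampled cells are treated by a fair coin. Expression (14) then equals the rival's regret, and each summand is at most $pd/320$.

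The large cells have total probability $1/2$. The average of $R-R^\circ$ is therefore at least $d/640$. Q. E. D.

### 6.2. Designs with Few Waves

A simple case shows what can go wrong with a fixed design. Take $K$ equally probable cells in one class, and draw one subject per treatment from each. In one family of states, $\mu_0=1/2$ everywhere and each $\mu_1$ is 0 or 1 by a fair coin. In a second family the treatments exchange roles. All these states have $R^\circ=0$.

The data have the same distribution in the two families. Yet the families call for opposite choices whenever a cell's two outcomes agree, which happens half the time, and a mistake costs $1/2$. Every rule based on this stratified design thus has regret at least $1/8$ in one of these states, however large $K$ is. With the same $N=2K$ subjects, the regret of $\delta^*$ tends to zero in all of them.

A gap persists with any bounded number of *waves*. A wave is a batch of subjects whose cells and treatments are chosen before any of their outcomes is seen.

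*Proof of part (c) of the Theorem:* Let every cell have $\mu_0=1/4$. Independently across cells, let $\mu_1$ equal 0 or $1/2$ with equal probability.

Consider the plan that samples treatment 1 until the first success or the $j$th failure, and chooses treatment 1 only after a success. Its mean treatment loss is $2^{-j}/8$, and its mean sample size is $c_j=j/2+1-2^{-j}$.

Put $k=B+1$ and $\gamma=3/[8(3+2^{k+1})]$. The convex function $f(j)=2^{-j}/8+\gamma c_j$ satisfies
$$f(k-1)=f(k+1)=f(k)+\gamma/6.$$

Take any $B$-wave procedure and any cell. Condition on the procedure's randomization, on the outcome sequences of other cells, and on this cell's treatment-0 sequence. None of these is informative about its $\mu_1$. Let $j$ be the number of treatment-1 draws made when all of them fail. The expected loss $E[F]$ is at least $f(j)$.

If $j=k$, some wave on that path contains two or more treatment-1 draws. With probability at least $2^{-k}$, the cell's first success occurs at the start of that wave. The procedure then makes a draw not counted in $c_k$. For every $j$, therefore,
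$$E[F]\ge f(k)+\gamma\min(1/6,2^{-k})\ge f(k)+4^{-B-3}.$$

Choose $K=\lfloor(N-N^{2/3})/c_k\rfloor$. The average regret of the procedure is at least
$$f(k)+4^{-B-3}-\gamma N/K=2^{-k}/8+4^{-B-3}-o(1).$$
Running the sequential plan with $j=k$ in every cell respects the budget with probability tending to one, by Chebyshev's inequality. Since the prior is exchangeable, the average of $R^\circ$ is at most $2^{-k}/8+o(1)$. Q. E. D.

## 7. Conclusion

With two treatments, a binary outcome, and sequential recruitment, planners who are symmetric in their view of the cells within each class have little to disagree about when $N$ is large relative to $H$. One procedure nearly solves all of their design and treatment problems. It runs a small pilot, sets a price for subjects, and conducts a separate sequential trial in each cell.

The result identifies an order of magnitude. Its constants and logarithmic factor are too large to certify performance at ordinary sample sizes. The lower bound uses at least two classes, and I have not determined the exact rate for one class or for the arbitrary cell probabilities in part (ii) of the corollary. Additional treatments, nonbinary outcomes, and delayed observation of outcomes are not covered.
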